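# Amplitude Constrained Vector Gaussian Wiretap Channel: An Elementary Proof of the Single-Sphere Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the $n$-dimensional Gaussian wiretap channel with isotropic noises of variances $0<\sigma_1^2<\sigma_2^2$ and peak constraint $\|\mathbf X\|\le\mathsf R$. The input uniform on the sphere of radius $\mathsf R$ achieves the secrecy-capacity exactly when $\mathsf R$ does not exceed the root of an explicit integral equation. Favano, Barletta and Dytso derived this result under a conjecture on Bessel functions. Liu, Xu and Xu removed the conjecture by means of a Hadamard product and, for $n=1$, the Jacobi triple product. We give a short unconditional proof that is the same for every $n\ge1$. The secrecy-density is an integral of quadratic risks, and Gaussian integration by parts shows that each risk is convex in $\|\mathbf x\|^2$. This step needs only that one Bessel ratio is increasing and concave, which we prove in a few lines. The secrecy-capacity below the threshold and the large-$n$ limit of the threshold also follow.

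## I. Introduction

A transmitter chooses $\mathbf X\in\mathbb R^n$, $n\ge 1$, and a legitimate receiver and an eavesdropper observe, respectively,

$$\mathbf Y_1=\mathbf X+\mathbf N_1,\qquad \mathbf Y_2=\mathbf X+\mathbf N_2 .$$

Here $\mathbf N_i\sim\mathcal N(\mathbf 0,\sigma_i^2\mathbf I_n)$, and $\mathbf X,\mathbf N_1,\mathbf N_2$ are independent. Throughout, $0<\sigma_1<\sigma_2<\infty$, and the input is confined to the ball $\mathcal B_0(\mathsf R)=\{\mathbf x:\|\mathbf x\|\le \mathsf R\}$ with $\mathsf R>0$. The channel is degraded, so its secrecy-capacity is

$$C_s=\max_{P_{\mathbf X}:\ \mathbf X\in\mathcal B_0(\mathsf R)} I_s(P_{\mathbf X}),\qquad I_s(P_{\mathbf X})=I(\mathbf X;\mathbf Y_1)-I(\mathbf X;\mathbf Y_2). \tag{1}$$

Let $\mathbf X_{\mathsf R}$ be uniform on the sphere $\|\mathbf x\|=\mathsf R$, which for $n=1$ is the pair $\{\pm\mathsf R\}$. The question is for which $\mathsf R$ this input attains the maximum in (1).

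### A. Literature Review

The wiretap model is due to Wyner [1], and its Gaussian version to Leung-Yan-Cheong and Hellman [2]. Under a peak constraint, the optimal input has finitely many mass points when $n=1$ [3] and lies on finitely many concentric spheres in general [4].

Optimality of a single sphere was studied earlier in minimax estimation [5], [6] and for the point-to-point channel [7]. In those works a count of sign changes reduces the optimality conditions to a comparison between the center of the ball and its boundary.

Favano, Barletta and Dytso [8] carried this method to the wiretap channel and found the threshold equation. Their argument applies Karlin's oscillation theorem to a function $G_{\sigma_1,\sigma_2,\mathsf R,n}$ built from Bessel ratios. It requires that this function change sign at most once, which they verified for small $\mathsf R$ and conjectured in general.

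The closest work is that of Liu, Xu and Xu [9, Thm. 2 and Cor. 1], who proved the conjecture and made the theorem unconditional. They show that the secrecy-density is convex in $\|\mathbf x\|^2$. To do so, they factor the Bessel function over its zeros and write its logarithmic derivative as the Laplace transform of a theta-type series. They then transport this transform through the noncentral chi-square law and compare the kernels of the two receivers. For $n=1$ the comparison needs a further argument based on the Jacobi triple product. The threshold equation comes from a separate identity, the relative de Bruijn identity.

### B. Contributions and Paper Outline

We prove the main theorem of [8] with no conjecture. Like [9], we establish convexity in $\|\mathbf x\|^2$, but we do not compare the two receivers. Differentiating in the signal-to-noise ratio turns their difference into an integral of quadratic risks, a step that the threshold equation requires in any case. The new observation is that one more integration by parts shows each of these risks to be convex. The proof uses no oscillation theorem, Bessel zeros, infinite products or theta functions, and $n=1$ is not a special case.

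The individual tools are known, and we include their short proofs:

- Lemma 1 rests on the classical concavity of the Bessel ratio [10], which is also used in [7].
- Lemma 2 rests on the Poisson representation of the noncentral chi-square law, which also appears in [8], [9].
- Lemma 3 is the usual optimality criterion [3], [4], with essentially the proof given in [9, Lemma 1].
- Lemma 4 combines the relation between relative entropy and quadratic risk [11], [12] with Stein's unbiased risk estimate [13].

We do not reprove the sign-change conjecture or the explicit curvature formula of [9], since the theorem needs neither. The separate bound in [8] on the number of mass points for $n=1$ is not treated here.

Section II contains two elementary lemmas, and Section III states the results. Section IV proves the main theorem, Section V derives the large-$n$ limit, and Section VI concludes.

### C. Notation

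Logarithms are natural, $\mathsf D$ is relative entropy, $\Delta$ is the Laplacian, and $\mathbf e_1$ is the first coordinate vector. The vector $\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I_n)$ is independent of the input. We put $\gamma_i=1/\sigma_i^2$, so that $\gamma_2<\gamma_1$. With $\mathsf I_\nu$ the modified Bessel function of the first kind, we write

$$\mathsf h(z)=\mathsf h_{\frac n2}(z)=\frac{\mathsf I_{n/2}(z)}{\mathsf I_{n/2-1}(z)},\qquad \mathsf h(0)=0 .$$

## II. Preliminaries

### A. The Bessel Ratio

Let $U$ be the first coordinate of a uniform point on the unit sphere, and let $\psi(z)=\mathbb E[e^{zU}]$. The standard formulas [14, §§10.29, 10.32, 10.39]

$$\psi(z)=\Gamma(\tfrac n2)\,(2/z)^{\frac n2-1}\,\mathsf I_{\frac n2-1}(z),\qquad (z^{-\nu}\mathsf I_\nu(z))'=z^{-\nu}\mathsf I_{\nu+1}(z)$$

give $\mathsf h=\psi'/\psi$. Thus $\mathsf h(z)$ and $\mathsf h'(z)$ are the mean and the variance of $U$ under the tilt $e^{zU}/\psi(z)$. In particular, $\mathsf h$ is smooth, $\mathsf h'>0$, and $\mathsf h$ increases from $\mathsf h(0)=0$ to $\mathsf h(\infty)=1$, the largest point in the support of $U$.

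Define

$$L(\mathbf v)=\log\mathbb E\big[e^{\mathbf v\cdot\mathbf X_{\mathsf R}}\big]=\log\psi(\mathsf R\|\mathbf v\|).$$

Jensen's inequality gives $L\ge0$. The gradient and Hessian of $L$ are bounded, being the mean and covariance of a tilted law on the sphere. Since $\|\mathbf X_{\mathsf R}\|=\mathsf R$, we have $\Delta e^{L}=\mathsf R^2e^{L}$. Hence

$$\nabla L(\mathbf v)=\mathsf R\,\mathsf h(\mathsf R\|\mathbf v\|)\frac{\mathbf v}{\|\mathbf v\|},\qquad \Delta L=\mathsf R^2-\|\nabla L\|^2 . \tag{2}$$

For $\mathsf R=1$, the second identity in radial form is

$$\mathsf h'(z)+(n-1)\frac{\mathsf h(z)}{z}=1-\mathsf h^2(z),\qquad z>0. \tag{3}$$

**Lemma 1.** *The functions $\mathsf h$, $a(u)=\mathsf h^2(\sqrt u)$ and $b(u)=\sqrt u\,\mathsf h(\sqrt u)$ are strictly increasing and concave on $[0,\infty)$.*

*Proof.* Multiply (3) by $z$ and differentiate twice to get

$$z\mathsf h'''+(n+1+2z\mathsf h)\,\mathsf h''=-4\mathsf h\mathsf h'-2z(\mathsf h')^2<0,\qquad z>0 .$$

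Because $\psi'=\mathsf h\psi$, the left side multiplied by $z^n\psi^2$ equals $(z^{n+1}\psi^2\mathsf h'')'$. So $z^{n+1}\psi^2\mathsf h''$ vanishes at $0$ and strictly decreases, which gives $\mathsf h''<0$ for $z>0$.

As $\mathsf h(0)=0$, both $\mathsf h'(z)$ and $\mathsf h(z)/z$ are therefore positive and decreasing. With $z=\sqrt u$, so are

$$a'(u)=\mathsf h'(z)\,\frac{\mathsf h(z)}{z},\qquad b'(u)=\frac12\Big(\mathsf h'(z)+\frac{\mathsf h(z)}{z}\Big). \qquad\blacksquare$$

### B. Gaussian Averages of Concave Functions

For $t\ge0$ let $S_t=\|\sqrt t\,\mathbf e_1+\mathbf Z\|^2$.

**Lemma 2.** *If $g:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing and concave, then so is $T(t)=\mathbb E[g(S_t)]$.*

*Proof.* Since $g$ grows at most linearly, $T$ is finite and continuous. For $\delta>0$, let $W$ be the sum of a Poisson$(\delta/2)$ number of independent $\chi^2_2$ variables. For $\lambda\ge0$,

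$$\mathbb E[e^{-\lambda S_t}]=(1+2\lambda)^{-n/2}e^{-\lambda t/(1+2\lambda)},\qquad \mathbb E[e^{-\lambda W}]=e^{-\lambda\delta/(1+2\lambda)} .$$

Take a copy $W'$ of $W$, with $S_t,W,W'$ independent. Then $S_t+W$ and $S_t+W'$ have the law of $S_{t+\delta}$, and $S_t+W+W'$ has the law of $S_{t+2\delta}$. As $W,W'\ge0$, the assumptions on $g$ give

$$g(S_t+W)-g(S_t)\ \ge\ g(S_t+W+W')-g(S_t+W')\ \ge\ 0 .$$

Taking expectations yields $T(t+\delta)-T(t)\ge T(t+2\delta)-T(t+\delta)\ge0$. Together with continuity, this proves the claim. $\blacksquare$

### C. Low Amplitude Regime

As in [8], let $\bar{\mathsf R}_n(\sigma_1^2,\sigma_2^2)$ be the supremum of the radii $\mathsf R$ for which $P_{\mathbf X_{\mathsf R}}$ attains (1). The range $\mathsf R\le\bar{\mathsf R}_n$ is called the low amplitude regime.

## III. Main Results

### A. Characterizing the Low Amplitude Regime

The following statement contains Theorems 2 and 5 of [8].

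**Theorem 1.** *Let $n\ge1$ and $0<\sigma_1<\sigma_2<\infty$, and define*

$$f(\mathsf R)=\int_{\sigma_1^2}^{\sigma_2^2}\frac{\mathbb E\Big[\mathsf h^2\Big(\frac{\mathsf R\|\sqrt s\,\mathbf Z\|}{s}\Big)+\mathsf h^2\Big(\frac{\mathsf R\|\mathsf R\mathbf e_1+\sqrt s\,\mathbf Z\|}{s}\Big)\Big]-1}{s^2}\,\mathrm ds . \tag{4}$$

*The function $f$ is strictly increasing on $[0,\infty)$ and has exactly one zero, which is positive and equals $\bar{\mathsf R}_n(\sigma_1^2,\sigma_2^2)$. For $\mathsf R>0$, the input $\mathbf X_{\mathsf R}$ is secrecy-capacity-achieving if and only if $\mathsf R\le\bar{\mathsf R}_n(\sigma_1^2,\sigma_2^2)$. In that case it is the only optimal input, and*

$$C_s=\frac{\mathsf R^2}{2}\int_{\sigma_1^2}^{\sigma_2^2}\frac{1-\mathbb E\Big[\mathsf h^2\Big(\frac{\mathsf R\|\mathsf R\mathbf e_1+\sqrt s\,\mathbf Z\|}{s}\Big)\Big]}{s^2}\,\mathrm ds . \tag{5}$$

*Proof.* See Section IV.

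### B. Large $n$ Asymptotics

Lemma 1 also yields the limit found in [8, Thm. 3].

**Theorem 2.** *Fix $0<\sigma_1<\sigma_2<\infty$. As $n\to\infty$, the ratio $\bar{\mathsf R}_n(\sigma_1^2,\sigma_2^2)/\sqrt n$ converges to the unique positive zero of*

$$F(c)=\int_{\sigma_1^2}^{\sigma_2^2}\left(\frac{4c^2}{\big(\sqrt s+\sqrt{s+4c^2}\big)^2}+\frac{c^2}{c^2+s}-1\right)\frac{\mathrm ds}{s^2}.$$

*Proof.* See Section V.

The equation $F(c)=0$ is that of [8], simplified by means of $s^2/4+c^2(c^2+s)=(c^2+s/2)^2$.

## IV. Proof of Theorem 1

### A. KKT Conditions

For $\gamma>0$, let $Q_\gamma$ be the law of $\mathbf X_{\mathsf R}+\mathbf Z/\sqrt\gamma$. Its density with respect to $\mathcal N(\mathbf 0,\mathbf I_n/\gamma)$ is $\exp\big(L(\gamma\mathbf y)-\gamma\mathsf R^2/2\big)$. Therefore

$$D_\gamma(\mathbf x):=\mathsf D\big(\mathcal N(\mathbf x,\mathbf I_n/\gamma)\,\|\,Q_\gamma\big)=\frac\gamma2\big(\|\mathbf x\|^2+\mathsf R^2\big)-\mathbb E\big[L(\gamma\mathbf x+\sqrt\gamma\,\mathbf Z)\big]. \tag{6}$$

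The secrecy-density is $\Xi=D_{\gamma_1}-D_{\gamma_2}$. It depends on $\mathbf x$ only through $\|\mathbf x\|$.

**Lemma 3.** *We have $I_s(P_{\mathbf X_{\mathsf R}})=\Xi(\mathsf R\mathbf e_1)$. Moreover:*

1. *If $\Xi\le\Xi(\mathsf R\mathbf e_1)$ on $\mathcal B_0(\mathsf R)$, then $P_{\mathbf X_{\mathsf R}}$ is the unique maximizer in (1).*
2. *If $\Xi(\mathbf 0)>\Xi(\mathsf R\mathbf e_1)$, then $P_{\mathbf X_{\mathsf R}}$ is not a maximizer.*

*Proof.* Every admissible input satisfies $I(\mathbf X;\mathbf Y_i)=\mathbb E[D_{\gamma_i}(\mathbf X)]-\mathsf D(P_{\mathbf Y_i}\|Q_{\gamma_i})$. All terms are finite, since $D_{\gamma_i}$ is bounded on the ball. Hence

$$I_s(P_{\mathbf X})=\mathbb E[\Xi(\mathbf X)]-\Big(\mathsf D(P_{\mathbf Y_1}\|Q_{\gamma_1})-\mathsf D(P_{\mathbf Y_2}\|Q_{\gamma_2})\Big). \tag{7}$$

For $\mathbf X=\mathbf X_{\mathsf R}$ both divergences vanish, which gives the first assertion.

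Adding independent Gaussian noise of variance $\sigma_2^2-\sigma_1^2$ maps $P_{\mathbf Y_1}$ to $P_{\mathbf Y_2}$ and $Q_{\gamma_1}$ to $Q_{\gamma_2}$. By data processing, the bracket in (7) is nonnegative, and this gives optimality in part 1.

For uniqueness, let $p_i,q_i$ be the densities of $P_{\mathbf Y_i},Q_{\gamma_i}$. The added noise has a positive density. By the chain rule, the bracket therefore vanishes only if $p_1(\mathbf y)/q_1(\mathbf y)=p_2(\mathbf y')/q_2(\mathbf y')$ for almost all $(\mathbf y,\mathbf y')$. This forces $p_1=q_1$, and characteristic functions then give $P_{\mathbf X}=P_{\mathbf X_{\mathsf R}}$.

For part 2, take $P_{\mathbf X}=(1-\varepsilon)P_{\mathbf X_{\mathsf R}}+\varepsilon\delta_{\mathbf 0}$. Since $L\ge0$,

$$\frac{p_1(\mathbf y)}{q_1(\mathbf y)}-1=\varepsilon\Big(e^{\gamma_1\mathsf R^2/2-L(\gamma_1\mathbf y)}-1\Big)=O(\varepsilon)\quad\text{uniformly in }\mathbf y .$$

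The bracket in (7) is thus at most $\mathsf D(P_{\mathbf Y_1}\|Q_{\gamma_1})\le\int(p_1/q_1-1)^2q_1=O(\varepsilon^2)$. Consequently,

$$I_s(P_{\mathbf X})\ge\Xi(\mathsf R\mathbf e_1)+\varepsilon\big(\Xi(\mathbf 0)-\Xi(\mathsf R\mathbf e_1)\big)-O(\varepsilon^2),$$

which exceeds $\Xi(\mathsf R\mathbf e_1)$ for small $\varepsilon>0$. $\blacksquare$

### B. Estimation Theoretic Representation

Write $\mathbf V=\gamma\mathbf x+\sqrt\gamma\,\mathbf Z$ and define the quadratic risk

$$r_\gamma(\mathbf x)=\mathbb E\big[\|\mathbf x-\nabla L(\mathbf V)\|^2\big].$$

The next lemma is the heart of the proof.

**Lemma 4.** *For all $\mathbf x\in\mathbb R^n$,*

$$\Xi(\mathbf x)=\frac12\int_{\gamma_2}^{\gamma_1}r_\gamma(\mathbf x)\,\mathrm d\gamma . \tag{8}$$

*Each $r_\gamma$, and hence $\Xi$, is a convex function of $\|\mathbf x\|^2$.*

*Proof.* The first two derivatives of $L$ are bounded, so we may integrate by parts and differentiate under the expectation. Gaussian integration by parts and (2) give

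$$\frac1{\sqrt\gamma}\,\mathbb E[\mathbf Z\cdot\nabla L(\mathbf V)]=\mathbb E[\Delta L(\mathbf V)]=\mathsf R^2-\mathbb E\big[\|\nabla L(\mathbf V)\|^2\big]. \tag{9}$$

Differentiating (6) and using (9), we obtain

$$2\,\partial_\gamma D_\gamma(\mathbf x)=\|\mathbf x\|^2+\mathsf R^2-\mathbb E\Big[\Big(2\mathbf x+\frac{\mathbf Z}{\sqrt\gamma}\Big)\cdot\nabla L(\mathbf V)\Big]=r_\gamma(\mathbf x),$$

which proves (8).

Now expand the square in $r_\gamma$, substitute $\mathbf x=\mathbf V/\gamma-\mathbf Z/\sqrt\gamma$ in the cross term, and use (9) again:

$$r_\gamma(\mathbf x)=\|\mathbf x\|^2+2\mathsf R^2-\mathbb E\Big[\|\nabla L(\mathbf V)\|^2+\frac2\gamma\,\mathbf V\cdot\nabla L(\mathbf V)\Big].$$

By (2), the expression inside the expectation is $\big(\mathsf R^2a+\frac2\gamma b\big)(\mathsf R^2\|\mathbf V\|^2)$, with $a$ and $b$ as in Lemma 1. Also, $\|\mathbf V\|^2$ has the law of $\gamma S_{\gamma\|\mathbf x\|^2}$. Therefore

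$$r_\gamma(\mathbf x)=\|\mathbf x\|^2+2\mathsf R^2-\mathbb E\Big[\Big(\mathsf R^2a+\frac2\gamma\,b\Big)\big(\gamma\mathsf R^2S_{\gamma\|\mathbf x\|^2}\big)\Big]. \tag{10}$$

By Lemmas 1 and 2, the expectation in (10) is concave in $\|\mathbf x\|^2$. $\blacksquare$

### C. The Necessary and Sufficient Condition

A convex function on $[0,\mathsf R^2]$ attains its maximum at an endpoint. By Lemmas 3 and 4, therefore,

$$P_{\mathbf X_{\mathsf R}}\text{ is optimal}\iff \Xi(\mathbf 0)\le\Xi(\mathsf R\mathbf e_1), \tag{11}$$

and in that case it is the only optimal input.

We next evaluate the two sides. At the center, the definition of $r_\gamma$ and (2) give

$$r_\gamma(\mathbf 0)=\mathsf R^2\,\mathbb E\big[a(\gamma\mathsf R^2S_0)\big].$$

On the sphere $r_\gamma$ is constant, so it equals $\mathbb E[r_\gamma(\mathbf X_{\mathsf R})]$. By Bayes' rule, $\nabla L(\mathbf v)=\mathbb E[\mathbf X_{\mathsf R}\mid\gamma\mathbf X_{\mathsf R}+\sqrt\gamma\,\mathbf Z=\mathbf v]$. The orthogonality principle then gives

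$$r_\gamma(\mathsf R\mathbf e_1)=\mathsf R^2-\mathbb E\big[\|\nabla L(\gamma\mathbf X_{\mathsf R}+\sqrt\gamma\,\mathbf Z)\|^2\big]=\mathsf R^2-\mathsf R^2\,\mathbb E\big[a(\gamma\mathsf R^2S_{\gamma\mathsf R^2})\big]. \tag{12}$$

The substitution $s=1/\gamma$ turns (4) into

$$f(\mathsf R)=\int_{\gamma_2}^{\gamma_1}\Big(\mathbb E\big[a(\gamma\mathsf R^2S_0)\big]+\mathbb E\big[a(\gamma\mathsf R^2S_{\gamma\mathsf R^2})\big]-1\Big)\mathrm d\gamma . \tag{13}$$

Hence (8) yields $\Xi(\mathbf 0)-\Xi(\mathsf R\mathbf e_1)=\frac{\mathsf R^2}{2}f(\mathsf R)$, and (11) says that $P_{\mathbf X_{\mathsf R}}$ is optimal if and only if $f(\mathsf R)\le0$.

The first expectation in (13) is strictly increasing in $\mathsf R$, because $a$ is. The second is nondecreasing, because $\mathbb E[a(\kappa S_t)]$ is nondecreasing in $\kappa\ge0$ and, by Lemma 2, in $t$. Since $a$ increases from $0$ to $1$, bounded convergence shows that $f$ is continuous, with

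$$f(0)=-(\gamma_1-\gamma_2)<0,\qquad f(\infty)=\gamma_1-\gamma_2>0 .$$

So $f$ has exactly one zero, this zero is positive, and $P_{\mathbf X_{\mathsf R}}$ is optimal precisely for $\mathsf R$ up to and including it. For such $\mathsf R$ we have $C_s=\Xi(\mathsf R\mathbf e_1)$, which is (5) by (8) and (12). This proves Theorem 1. $\blacksquare$

*Remark.* By (6), $0\le D_\gamma(\mathbf x)\le\frac\gamma2(\|\mathbf x\|^2+\mathsf R^2)$, so $D_\gamma=\frac12\int_0^\gamma r_{\gamma'}\,\mathrm d\gamma'$. Thus both the risk $r_\gamma$ and the point-to-point information density $D_\gamma$ are convex in $\|\mathbf x\|^2$. This recovers the center-or-boundary reductions of [6] and [7] without counting sign changes.

## V. Proof of Theorem 2

Concavity of $\mathsf h$ gives $0\le\mathsf h'(z)\le\mathsf h(z)/z$. Inserting this in (3) yields

$$(n-1)\frac{\mathsf h_{\frac n2}(z)}{z}\le1-\mathsf h_{\frac n2}^2(z)\le n\,\frac{\mathsf h_{\frac n2}(z)}{z},$$

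a form of the known bounds used in [7], [8]. Suppose that $z_n/n\to w>0$. Every limit point $\eta\in[0,1]$ of $\mathsf h_{\frac n2}(z_n)$ then satisfies $1-\eta^2=\eta/w$, so

$$\mathsf h_{\frac n2}(z_n)\to\eta(w):=\frac{2w}{1+\sqrt{1+4w^2}} .$$

Put $\mathsf R=c\sqrt n$ with $c>0$, and let $\mathbf Z$ consist of the first $n$ terms of one i.i.d. sequence. By the law of large numbers, the two arguments of $\mathsf h$ in (4), divided by $n$, converge almost surely to $c/\sqrt s$ and $c\sqrt{c^2+s}/s$. At these points,

$$\eta^2\Big(\frac c{\sqrt s}\Big)=\frac{4c^2}{(\sqrt s+\sqrt{s+4c^2})^2},\qquad \eta^2\Big(\frac{c\sqrt{c^2+s}}{s}\Big)=\frac{c^2}{c^2+s}.$$

Writing $f_n$ for the function (4) in dimension $n$, bounded convergence gives $f_n(c\sqrt n)\to F(c)$.

Both displayed terms increase strictly from $0$ to $1$ as $c$ runs over $(0,\infty)$. Hence the continuous function $F$ has a unique positive zero $c^\star$. If $0<c'<c^\star<c''$, then $f_n(c'\sqrt n)<0<f_n(c''\sqrt n)$ for all large $n$. By Theorem 1, $c'<\bar{\mathsf R}_n/\sqrt n<c''$ for all large $n$. $\blacksquare$

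## VI. Conclusion

For $0<\sigma_1<\sigma_2<\infty$ and every $n\ge1$, the low amplitude regime follows from identity (10) and the concavity of a Bessel ratio. The identity makes the quadratic risk convex in the squared input norm at each noise level, and the secrecy-density inherits this by integration. The argument relies on the input having constant norm, through $\Delta e^L=\mathsf R^2e^L$. It does not directly cover the mixtures of a sphere and a mass at the origin that become optimal just above the threshold [9].
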